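# Exact Analysis of Multi-stage Convex Relaxation under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with a nonconvex regularizer. Two kinds of theory are available for this problem:

- Error bounds for local solutions, such as the one computed by multi-stage convex relaxation. Unless the nonzero coefficients are large, these give only the order of the error.
- Exact error formulas from statistical physics. These have been proved for convex regularizers and, under further conditions, for the global minimum and for message passing algorithms.

This paper proves exact formulas for local solutions when the design and the noise are i.i.d. Gaussian and the regularizer is weakly convex. With high probability, every stationary point that satisfies an explicit stability inequality, with error and residual parameters in a bounded range, behaves like the output of a Gaussian denoising problem.

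For separable regularizers in proportional dimensions, we then analyze multi-stage convex relaxation with the nonconvexity switched on gradually. It converges to such a point at a dimension-free geometric rate, provided that a pair of scalar equations has a stable, nondegenerate branch of solutions starting from the Lasso. The stability threshold is sharp: beyond it, no stationary point has the predicted distribution. For bounded priors whose Bayes fixed point is unique and satisfies a slope condition, a suitable path of regularizers comes arbitrarily close to the Bayes risk in a bounded number of stages.

**Keywords:** nonconvex regularization, multi-stage convex relaxation, state evolution, Kac–Rice formula

## 1. Introduction

Multi-stage convex relaxation attacks a nonconvex regularized problem through a sequence of convex ones, the first of which is the Lasso. Zhang (2010) proved that, under a sparse eigenvalue condition, the later stages remove the bias of the Lasso on large coefficients. His broader aim was a local solution that can be reproduced and that provably improves on one-stage convex relaxation.

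Error bounds settle this only in part. When many coefficients are comparable to the noise, or the sample is too small for a sparse eigenvalue condition, they do not tell us what the algorithm computes. Nor do they tell us how much nonconvexity the data can support, or which regularizer is best.

We address these questions for Gaussian design and weakly convex regularizers. This class contains SCAD, MCP, and the smoothed log and smoothed $L_p$ regularizers. It does not contain capped-$L_1$ or unsmoothed $L_p$.

Theorem 2 reduces stable stationary points to Gaussian denoising. It is nonasymptotic, and it allows $d\gg n$ and nonseparable regularizers. The other results concern separable regularizers with $d$ proportional to $n$. Theorem 4 identifies the limit of the multi-stage procedure along any regular branch of two scalar equations. Theorem 5 shows that the stability threshold in that result cannot be improved. Corollary 6 gives conditions under which the procedure approaches the Bayes risk.

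The main tool is an inequality that bounds the probability of finding a stationary point with a given property by an expectation in the denoising model (Lemma 9). For stable points it loses only a polynomial factor, so exponentially likely events in the denoising model carry over to all of them at once.

## 2. Multi-stage Convex Relaxation

### 2.1 Regularized Formulation

We observe $X\in\mathbb R^{n\times d}$ and $y=X\bar w+\sigma\xi$, and consider
$$F(w)=\tfrac12\|y-Xw\|^2+P(w).\tag{1}$$
The regularizer $P:\mathbb R^d\to\mathbb R$ is deterministic and *$\mu$-weakly convex*: $P+\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$. Its subdifferential $\partial P(w)$ is that of this convex function, shifted by $-\mu w$. A point $w$ is *stationary* if
$$v=X^\top r\in\partial P(w),\qquad\text{where } r=y-Xw .$$

For $b>\mu$, the regularizer defines the denoiser
$$\eta_b(z)=\arg\min_w\Big[\frac b2\|w-z\|^2+P(w)\Big].$$
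It is the gradient of a convex function and is Lipschitz with constant $b/(b-\mu)$. Its Jacobian, where it exists, is therefore symmetric with eigenvalues in $[0,b/(b-\mu)]$. Moreover,
$$v\in\partial P(w)\iff w=\eta_b(w+v/b).\tag{2}$$

### 2.2 Relaxation along a Path

Let $P_t$, $t\in[0,1]$, be a path of regularizers with $P_0=\lambda\|\cdot\|_1$. We also allow artificial noise. Given levels $\sigma_t\ge\sigma$ and an independent $\xi'\sim N(0,I_n)$, let $y_t=y+(\sigma_t^2-\sigma^2)^{1/2}\xi'$. Only Corollary 6 uses this option. Let $F_t$ be the objective (1) with $(y_t,P_t)$. Figure 1 gives the procedure, in which $\nu>0$ is a fixed constant.

> Let $\hat w^{(0)}$ minimize $F_0$.
>
> For $\ell=1,2,\dots$, with $t=\min(\ell/T,1)$:
>
> - Choose a convex $\tilde P$ with $P_t(w)\le\tilde P(w)\le P_t(w)+\frac\nu2\|w-\hat w^{(\ell-1)}\|^2$ for all $w$.
> - Let $\hat w^{(\ell)}$ be any minimizer of $\frac12\|y_t-Xw\|^2+\tilde P(w)$.

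**Figure 1:** Multi-stage convex relaxation along a path

The main example is $P_t(w)=\lambda\sum_j[(1-t)|w_j|+t\,g(|w_j|)]$ with $g$ concave and nondecreasing. Each stage can then be a weighted Lasso with weights
$$\lambda\big[(1-t)+t\,g'(|\hat w_j^{(\ell-1)}|)\big]\tag{3}$$
(see Appendix C.1). For $T=1$ this is the local linear approximation of Zou and Li (2008), analyzed by Zhang (2010). We take $T$ to be a large constant. Increasing the nonconvexity gradually is established practice; see Mazumder et al. (2011).

## 3. Exact Theory under Gaussian Design

**Assumption 3.1** *The entries of $X$ are i.i.d. $N(0,1/n)$, the vector $\xi\sim N(0,I_n)$ is independent of $X$, the target $\bar w$ is deterministic, and $\sigma>0$.*

### 3.1 Theory of Stationary Points

**Definition 1** *For a stationary point $w$ with $r\neq0$, let*
$$\tau(w)=\big(\sigma^2+\|w-\bar w\|^2/n\big)^{1/2},\qquad b(w)=\frac{\|r\|}{\sqrt n\,\tau(w)},\qquad z(w)=w+\frac{X^\top r}{b(w)} .$$
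*We call $w$ stable if $b=b(w)>\mu$ and the Jacobian $J=\nabla\eta_b(z(w))$ satisfies*
$$\operatorname{tr}J^2-\operatorname{tr}J\le nb.\tag{4}$$

Almost surely, $J$ exists at every stationary point with $b(w)>\mu$ (Appendix A). The vector $z(w)$ is a debiased version of $w$. Throughout, $N=n+d$, and $G$ is a standard Gaussian vector or scalar according to context.

**Theorem 2** *For each $C_0\ge1$ there are $C,c>0$ with the following property. Let Assumption 3.1 hold with $\sigma\ge1/C_0$, and let $P$ be $\mu$-weakly convex. Fix a $1$-Lipschitz $\psi:\mathbb R^d\to\mathbb R$ and $\varepsilon\in(0,1)$. With probability at least $1-CN^Ce^{-c\varepsilon^2n}$, every stable stationary point $w$ with $\tau=\tau(w)\le C_0$ and $\mu+1/C_0\le b=b(w)\le C_0$ satisfies*
$$\big|\|w-\bar w\|^2-\mathbf E_G\|\eta_b(\bar w+\tau G)-\bar w\|^2\big|\le\varepsilon n,$$
$$\big|b-1+n^{-1}\operatorname{tr}J\big|\le\varepsilon,\qquad\big|\psi(z(w))-\mathbf E_G\psi(\bar w+\tau G)\big|\le\varepsilon\sqrt n .$$

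For convex $P$, inequality (4) is automatic, because $J\preceq I$.

It is also automatic in the classical sparse regime. Suppose that $P$ is separable with a kink at zero, and that $w$ and $\bar w$ have at most $s$ nonzero entries. Then $J$ has rank at most $s$, so the left side of (4) is at most $sb\mu/(b-\mu)^2$. The restricted isometry property of $[X,\xi/\sqrt n]$ gives $b=1+O(\sqrt{s\ln(ed/s)/n})$ uniformly. Hence, if $\mu<1$ and $s\ln(ed/s)/n$ is small enough, all such stationary points are stable with high probability.

In that regime Zhang (2010), Zhang and Zhang (2012) and Loh and Wainwright (2015) bound the error of local solutions up to constant factors, for much more general designs. The solution is identified exactly when the nonzero coefficients are large (see also Fan et al., 2014). Theorem 2 needs no condition on their size.

By the second conclusion of the theorem, (4) amounts to $\operatorname{tr}J^2\le n$ up to small errors. This is the analogue of the spin glass conditions of de Almeida and Thouless (1978) and Plefka (1982). Stability depends on the unknown target, so for the multi-stage solution we have to prove it.

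### 3.2 Theory of the Multi-stage Solution

Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Assumption 3.2** *We have $d/n\to\kappa\in(0,\infty)$, and the empirical law of the entries of $\bar w$ converges in $\mathcal W_2$ to the law of a variable $W$. The regularizers are $P_t(w)=\sum_jp_t(w_j)$, where $p_t$ is $\mu_t$-weakly convex with scalar denoiser $\eta(z;b,t)$. The path does not depend on $n$, the functions $\mu_t$ and $\sigma_t$ are continuous, and:*

*(a) $\sup_w|p_s(w)-p_t(w)|/(1+w^2)\to0$ as $s\to t$.*

*(b) For every $t$, every $b>\mu_t$ and almost every $z$, the derivative $\eta'=\partial_z\eta$ exists and is jointly continuous near $(z,b,t)$.*

**Definition 3** *Given $t$, $\tau>0$ and $b>\mu_t$, take $G$ independent of $W$ and put*
$$Z=W+\tau G,\qquad J=\eta'(Z;b,t),\qquad Q=\frac{\eta(Z;b,t)-W}\tau,\qquad U=G-Q .$$
*The pair $(\tau,b)$ is a solution at $t$ if*
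$$1=\sigma_t^2/\tau^2+\kappa\,\mathbf EQ^2,\qquad b=1-\kappa\,\mathbf EJ.\tag{5}$$
*A solution is regular if $\chi<1$ and $D>0$, where*
$$\chi=\kappa\,\mathbf EJ^2,\qquad D=(1-\kappa\,\mathbf EJQ^2)(b+\kappa\,\mathbf EJU^2)+(\kappa\,\mathbf EJQU)^2 .$$

Equations (5) are the fixed point equations of state evolution. The number $D$ is a positive multiple of their Jacobian determinant (Lemma 10). If $J\le1$, then $\chi\le1-b$ and $\kappa\mathbf EJQ^2<1$, so every solution for a convex regularizer is regular. By the implicit function theorem, the solution for the Lasso therefore extends to a curve of regular solutions on an interval around $t=0$. Following this curve requires only two-dimensional integrals.

Given a solution $(\tau_t,b_t)$, let $\mathcal L_t$ be the law of $(W,\eta(Z),b_t(Z-\eta(Z)))$, where $\eta=\eta(\cdot;b_t,t)$. For a stationary point $w$ of any $F_s$, define
$$\operatorname{dist}_t(w)=\mathcal W_2\Big(\frac1d\sum_j\delta_{(\bar w_j,w_j,v_j)},\ \mathcal L_t\Big)+|b(w)-b_t| ,$$
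where $v$ and $b(w)$ are computed from $y_s$ and $\sigma_s$.

**Theorem 4** *Let Assumptions 3.1 and 3.2 hold with $p_0=\lambda|\cdot|$, $\lambda>0$. Suppose that $(\tau_t,b_t)$, $t\in[0,1]$, is a continuous curve of regular solutions. There are $T_0$ and $\gamma,\rho\in(0,1)$, independent of $n$, such that the following holds for each fixed $T\ge T_0$ and $\varepsilon>0$. With probability tending to one, $F_1$ has a strict local minimizer $\hat w$ such that:*

*(i) $\operatorname{dist}_1(\hat w)\le\varepsilon$.*

*(ii) Every stage in Figure 1 has a minimizer, and $\|\hat w^{(\ell)}-\hat w\|^2\le d\,(1-\gamma)^{\ell-T}$ for all $\ell\ge T$.*

*(iii) $\hat w$ is the only stable stationary point of $F_1$ with $|\tau(w)-\tau_1|+|b(w)-b_1|\le\rho$.*

In particular, $\|\hat w-\bar w\|^2/n$ tends to $\tau_1^2-\sigma_1^2$, and the entries of $z(\hat w)-\bar w$ have limiting empirical law $N(0,\tau_1^2)$. Part (iii) is a form of reproducibility: any algorithm that stops at a stable point with these parameters has found the same vector.

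The threshold $\chi=1$ cannot be improved.

**Theorem 5** *Let Assumptions 3.1 and 3.2 hold, and let $(\tau_t,b_t)$ be a solution at some $t$ with $\chi>1$. There are $\rho,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, no stationary point of $F_t$ has $\operatorname{dist}_t(w)\le\rho$.*

For convex regularizers, (5) is established by Bayati and Montanari (2012) and Miolane and Montanari (2021), among others. For nonconvex ones it was predicted by the replica method (Rangan et al., 2012). Sakata and Xu (2018) located the threshold $\chi=1$ for SCAD in the same way.

The closest rigorous result is that of Vilucchio et al. (2025). They prove the replica formula for the global minimum under the same kind of stability condition, by matching Gordon's lower bound with a message passing algorithm. Their argument does not address stationary points reached by other methods, nor the unstable side of the threshold. Celentano et al. (2025) give iteration-by-iteration predictions for algorithms with saddle point updates, whereas Theorem 4 identifies the limit over stages.

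Kac–Rice formulas have been applied to smooth empirical risks by Maillard et al. (2020), Asgari et al. (2025) and Montanari and Saeed (2026), where they lead to variational problems. In our setting the exponential terms cancel for every regularizer.

### 3.3 Optimal Regularization

Let $m(s)=\mathbf E\,(W-\mathbf E[W\mid W+\sqrt sG])^2$, and let $s_*$ be the largest solution of $s=\sigma^2+\kappa m(s)$.

**Corollary 6** *Let Assumption 3.1 hold, let $d/n\to\kappa\in(0,\infty)$, and let the empirical law of $\bar w$ converge in $\mathcal W_2$ to that of a bounded variable $W$. Suppose that $\kappa m'(s)<1$ for all $s\ge s_*$. For every $\varepsilon>0$ there are a path and constants $\nu,T,\ell$, depending only on $\varepsilon,\kappa,\sigma$ and the law of $W$, such that with probability tending to one*
$$\|\hat w^{(\ell)}-\bar w\|^2/d\le m(s_*)+\varepsilon .$$

If the entries of $\bar w$ are i.i.d. and $s_*$ is the only solution, then $m(s_*)$ is the limiting Bayes risk (Barbier et al., 2019). Message passing is known to attain $m(s_*)$. Celentano and Montanari (2022) showed, under mild conditions on the regularizer, that a single convex stage falls strictly short of it unless $W+\sqrt{s_*}G$ has a log-concave density. Under the slope condition above, a bounded number of convex stages closes that gap.

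## 4. Discussion

For Gaussian design, gradual multi-stage relaxation follows the regular branch of (5) that starts at the Lasso, and its solution can be described as precisely as the Lasso itself. The proof uses only that each stage minimizes a convex upper bound that is tight to second order. It therefore covers weighted Lasso stages and concave-convex stages alike.

The results have several limits. We do not claim that $\hat w$ is a global minimizer, since another branch may have a lower objective value. Theorem 5 rules out the predicted law beyond $\chi=1$, but does not say what replaces it. A branch can also end because $D$ or $b-\mu_t$ tends to zero, or because $\tau$ diverges, and we do not follow the algorithm past such a point. Finally, the proofs rely on Gaussian conditioning, so other designs need new arguments.

## Appendix A. Proof of Theorem 2

In this appendix, $C$ and $c$ depend only on $C_0$. The first lemma is in the spirit of duality formulas for characteristic polynomials (Brézin and Hikami, 2001).

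**Lemma 7** *Let $A$ be real symmetric, and let $Y$ have $m$ independent $N(0,S)$ rows. For every $R>0$,*
$$\mathbf E\det(A+Y^\top Y)^2\le\binom{m+2}2\Big(\frac{m!}{R^m}\Big)^2\max_{\zeta\in\mathbb C,\ |\zeta|=R}\big|e^\zeta\det(A+\zeta S)\big|^2 .$$

**Proof** By continuity and a change of basis, we may take $S=I$ and $A=\operatorname{diag}(a_i)$. Then $\det(A+Y^\top Y)=\sum_IV_I\prod_{i\notin I}a_i$, where $V_I$ is the Gram determinant of the columns of $Y$ indexed by $I$.

Write $(m)_k=m(m-1)\cdots(m-k+1)$. Let $|I|=k\le m$, $|I'|=k'\le m$ and $|I\cap I'|=j$. Apply Gram–Schmidt to the common columns first. The squared lengths are chi-squared variables, so $\mathbf EV_{I\cap I'}^2=(m)_j(m+2)_j$. Given the common columns, the remaining factors of $V_I$ and $V_{I'}$ are independent, with means $(m)_k/(m)_j$ and $(m)_{k'}/(m)_j$. Thus
$$\mathbf EV_IV_{I'}=(m)_k(m)_{k'}\frac{(m+2)_j}{(m)_j}=(m)_k(m)_{k'}(m+1)(m+2)\int_0^1x^{m-j}(1-x)\,dx .$$
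For every $k\ge0$, $(m)_k$ is the average of $m!\,e^\zeta\zeta^{k-m}$ over any circle centered at zero. It vanishes for $k>m$, as does $V_I$. Summing over $I$ and $I'$ shows that the second moment equals
$$(m+1)(m+2)\,m!^2\int_0^1(1-x)\operatorname*{avg}_{\zeta,\zeta'}\Big[\frac{x^me^{\zeta+\zeta'}}{(\zeta\zeta')^m}\prod_i\Big(a_i^2+a_i(\zeta+\zeta')+\frac{\zeta\zeta'}x\Big)\Big]dx .$$

Take both circles of radius $R\sqrt x$, and write $\zeta,\zeta'=R\sqrt x\,e^{i(\theta\pm\phi)}$. Put $\zeta_\pm=Re^{i(\theta\pm\phi')}$, where $\cos\phi'=\sqrt x\cos\phi$. Then $\zeta_++\zeta_-=\zeta+\zeta'$ and $\zeta_+\zeta_-=\zeta\zeta'/x$. The bracket therefore has modulus $R^{-2m}\prod_\pm|e^{\zeta_\pm}\det(A+\zeta_\pm I)|$, which gives the bound. ■

Fix $b_0>\mu$. For $x=(z_0,r)\in\mathbb R^{N}$ with $r\ne0$, put
$$w=\eta_{b_0}(z_0),\qquad v=b_0(z_0-w),\qquad h=w-\bar w,$$
$$\Psi(x)=(v-X^\top r,\ \sigma\xi-Xh-r).$$
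By (2), the zeros of $\Psi$ correspond exactly to the stationary points with $r\ne0$. The quantities $\tau,b,z$ of Definition 1 are functions of $x$, with $z=w+v/b$. Let $\omega=(\sqrt nX,\xi)$, and let $\varphi_x$ be the density of $\Psi(x)$ at zero.

**Lemma 8** *For every Borel function $f\ge0$,*
$$\mathbf E\sum_{x:\Psi(x)=0}f(x,\omega)=\int\varphi_x\,\mathbf E\big[f(x,\omega)\,|\det\nabla\Psi(x)|\ \big|\ \Psi(x)=0\big]\,dx .$$
*With $\beta=\|r\|/\sqrt n$,*
$$\varphi_x=\frac{e^{-\|v\|^2/(2\beta^2)}}{(2\pi\beta^2)^{d/2}}\cdot\frac{e^{-(\|r\|+\langle h,v\rangle/\|r\|)^2/(2\sigma^2)}}{(2\pi\sigma^2)^{1/2}}\cdot\frac1{(2\pi\tau^2)^{(n-1)/2}}.\tag{6}$$
*Given $\Psi(x)=0$, we have $X^\top X=vv^\top/\|r\|^2+Y^\top Y$, where $Y$ has $n-1$ independent $N(0,\Gamma/n)$ rows and $\Gamma=I-hh^\top/(n\tau^2)$.*

**Proof** The first claim is the Kac–Rice formula. We include a proof because $\Psi$ is only locally Lipschitz.

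The map $\omega\mapsto\Psi(x)$ is affine and onto. Near any given $x$, we can therefore split $\omega=(\omega_1,\omega_2)$ orthogonally so that $B(x)=\partial\Psi/\partial\omega_1$ is an invertible square matrix. Then $\Psi(x)=0$ is equivalent to $\omega_1=\Omega(x,\omega_2)$, where $\Omega$ is locally Lipschitz and $|\det\nabla_x\Omega|=|\det\nabla\Psi|/|\det B|$. Apply the area formula to $\Omega(\cdot,\omega_2)$, with the Gaussian density of $\omega_1$ as a weight, and integrate over $\omega_2$. This gives the claim locally, and countably many neighborhoods cover $\{r\neq0\}$.

For the other claims, rotate $r$ to the first axis. The condition $X^\top r=v$ fixes the first row of $X$ at $v^\top/\|r\|$ and gives the first factor in (6). The first coordinate of $\sigma\xi-Xh=r$ gives the second. Each remaining row $X_i$ is conditioned on $\sigma\xi_i-\langle X_i,h\rangle=0$, and this variable has variance $\tau^2$. This gives the third factor and the covariance $\Gamma/n$. ■

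By Lemma 8 and Rademacher's theorem, almost surely $J_0=\nabla\eta_{b_0}(z_0)$ exists at every zero of $\Psi$. For any $b>\mu$, the map $z_0\mapsto w+v/b$ is bi-Lipschitz by (2). Hence $J$ exists as well, and
$$J=J_0\big(J_0+(b_0/b)(I-J_0)\big)^{-1}.\tag{7}$$

Call $x$ *admissible* if $\tau\le C_0$, $\mu+1/C_0\le b\le C_0$ and $\|v\|\le4C_0^2\sqrt N$. With probability at least $1-e^{-n}$ we have $\|X\|\le4\sqrt{N/n}$. On this event, the last condition follows from the others at every stationary point.

Take a grid of mesh $1/N$ in $[\sigma,C_0]\times[\mu+1/C_0,C_0]$. The *cell* of a grid point $(\tau_0,b_0)$ consists of the admissible $x$, in the coordinates given by $b_0$, with $|\tau-\tau_0|\le1/N$ and $|b-b_0|\le1/N$. There are at most $CN^2$ cells.

For a given cell, write $z_0=\bar w+\tau_0G$, $q=h/\tau_0$ and $\Theta=b_0-1+\langle G,q\rangle/n$. Let $J_1,\dots,J_d$ be the eigenvalues of $J_0$. For $\alpha\ge1$, put $a_i=1+(\alpha-1)J_i$ and
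$$\Lambda_\alpha=\sum_i\ln a_i+nb_0(\alpha-1)-n\ln\alpha+2\Big(\sum_i\frac{\alpha J_i(J_i-1)}{a_i^2}-nb_0\alpha\Big)_+ .$$
All of these are functions of $G$. By (7), a stable point in the cell has $\Lambda_1\le C$.

**Lemma 9** *Fix a cell, $\alpha\ge1$ and a Borel set $\mathcal A\subset\mathbb R^d$. Let $\mathcal E$ be a Borel set of pairs $(x,\omega)$ with $\Pr((x,\omega)\in\mathcal E\mid\Psi(x)=0)\le p$ throughout the cell. The probability that the cell contains a zero of $\Psi$ with $G\in\mathcal A$ and $(x,\omega)\in\mathcal E$ is at most*
$$C\alpha^3N^C\sqrt p\ \ \mathbf E_{G\sim N(0,I_d)}\big[\mathbf 1_{\mathcal A}(G)\,e^{\Lambda_\alpha-n\Theta^2/2}\big].$$

**Proof** We use Lemma 8 and the Cauchy–Schwarz inequality, and estimate three factors.

*The density.* In the cell, $\beta=b_0\tau_0(1+O(1/N))$ and $\tau=\tau_0(1+O(1/N))$. Every term in the exponents of (6) is $O(N)$, so replacing $\beta$ and $\tau$ by $b_0\tau_0$ and $\tau_0$ costs a bounded factor. Put $s=\sigma^2/\tau_0^2\le1$. We have $v=b_0\tau_0(G-q)$ and $\|q\|^2=n(1-s)+O(n/N)$. Up to $O(1)$, the total exponent is
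$$-\frac{\|G-q\|^2}2-\frac{n(\Theta+s)^2}{2s}=-\frac{\|G\|^2}2+\frac n2-nb_0-\frac{n\Theta^2}{2s}+O(1).$$
Thus $\varphi_x$ is at most the $N(\bar w,\tau_0^2I)$ density at $z_0$, multiplied by
$$C\,b_0^{-d}(2\pi\tau_0^2)^{-n/2}e^{n/2-nb_0}e^{-n\Theta^2/2}.\tag{8}$$

*The determinant.* Taking a Schur complement gives
$$|\det\nabla\Psi|=\big|\det\big(b_0(I-J_0)+J_0^{1/2}X^\top XJ_0^{1/2}\big)\big| .$$
Apply Lemma 7 to its conditional law, with $m=n-1$ and $\zeta=nb_0\alpha e^{i\theta}$. The determinant on the right side of that lemma is
$$b_0^d\det(I-J_0+\alpha e^{i\theta}J_0+E),$$
where $E$ has rank at most two and $\|E\|\le C\alpha N$.

Let $\iota_i=\alpha J_i(J_i-1)/a_i^2$. This equals $k(k-1)$ for $k=\alpha J_i/a_i$, so $\iota_i\ge-1/4$. We have
$$|1-J_i+\alpha e^{i\theta}J_i|^2=a_i^2\big(1+2(1-\cos\theta)\iota_i\big)\le d_i^2,\qquad d_i:=a_ie^{(1-\cos\theta)\iota_i}\ge e^{-1/2}.$$
In an eigenbasis of $J_0$, divide row $i$ by $d_i$. The result is a contraction plus a matrix of rank at most two, so at most two of its singular values exceed one. Its determinant has modulus at most $C\alpha^2N^2$.

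Finally, $|e^\zeta|=e^{nb_0\alpha-nb_0\alpha(1-\cos\theta)}$ and $m!/n^m\le e\sqrt n\,e^{-n}$. Maximizing over $\theta$ gives
$$\mathbf E\big[(\det\nabla\Psi)^2\mid\Psi(x)=0\big]^{1/2}\le C\alpha^3N^C\,b_0^{d-n}e^{nb_0-n}e^{\Lambda_\alpha}.\tag{9}$$

*The residual.* The vector $r$ ranges in a ball of volume at most $C(2\pi e\,b_0^2\tau_0^2)^{n/2}$.

The product of this volume with (8) and (9) is at most $C\alpha^3N^Ce^{\Lambda_\alpha-n\Theta^2/2}$. Integrating over $z_0$ proves the lemma. ■

### A.1 Proof of Theorem 2

We may assume that $\varepsilon\le1/2$ and that $\varepsilon^2n$ is large. Fix a cell. The map $G\mapsto q$ is Lipschitz with a constant $L\le C$, and its Jacobian is $J_0$. Stable points in the cell satisfy $\Lambda_1\le C$ and $\|q\|^2\le Cn$. We apply Lemma 9, with $\alpha=p=1$, to the intersection of these two conditions with each of the following:

1. $|\psi(\bar w+\tau_0G)-\mathbf E\psi(\bar w+\tau_0G)|>\varepsilon\sqrt n$.
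2. $\big|\|q\|-(\mathbf E\|q\|^2)^{1/2}\big|>\varepsilon\sqrt n$.
3. $|\Theta|>\varepsilon$.
4. $|\langle G,q\rangle-\operatorname{tr}J_0|>\varepsilon(n+\operatorname{tr}J_0)$.

In each case the expectation in Lemma 9 is at most $Ce^{-c\varepsilon^2n}$. For cases 1 and 2 this is Gaussian concentration. For case 3 it follows from the factor $e^{-n\Theta^2/2}$.

For case 4, let $|u|\le1/(2L)$. The map $G\mapsto G-uq$ is a bi-Lipschitz bijection, so a change of variables gives
$$1=\mathbf E\big[e^{u\langle G,q\rangle-u^2\|q\|^2/2}\det(I-uJ_0)\big]\ge\mathbf E\,e^{u(\langle G,q\rangle-\operatorname{tr}J_0)-u^2(\|q\|^2/2+L\operatorname{tr}J_0)} .$$
Take $u=\pm c\varepsilon$ and apply Markov's inequality.

After a union bound over the cells, no admissible stable point falls into any of the four cases, except with probability $CN^Ce^{-c\varepsilon^2n}$. Excluding cases 3 and 4 gives $\operatorname{tr}J_0\le Cn$, and then $|b_0-1+\operatorname{tr}J_0/n|\le C\varepsilon$. All three conclusions thus hold with $(\tau_0,b_0,z_0,J_0)$ in place of $(\tau,b,z,J)$ and with $C\varepsilon$ in place of $\varepsilon$.

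It remains to remove the rounding. We have $\|z-z_0\|\le C/\sqrt N$, and (7) gives $|\operatorname{tr}J-\operatorname{tr}J_0|\le C$. By (2),
$$\|\eta_b(z')-\eta_{b_0}(z')\|\le C|b-b_0|\,\|z'-\eta_{b_0}(z')\|\quad\text{for all }z' .$$
Excluding case 2 shows that $\mathbf E\|q\|^2\le Cn$ in any cell that contains a stable point. Hence rounding changes $\bar w+\tau G$ and $\eta_b(\bar w+\tau G)$ by at most $C/\sqrt N$ in $L^2$. Rescaling $\varepsilon$ completes the proof. ■

## Appendix B. Proofs of Theorems 4 and 5

The scheme of proving local convexity by conditioning on a critical point and applying a Gaussian comparison follows Celentano et al. (2023), who used it for the TAP free energy.

By Stein's identity, $\mathbf EJ=\mathbf EGQ$. Thus (5) says that
$$H_t(\tau,b)=\big(1-\sigma_t^2/\tau^2-\kappa\mathbf EQ^2,\ \ b-1+\kappa\mathbf EGQ\big)$$
vanishes.

**Lemma 10** *(a) Let $(b_k,t_k)\to(b,t)$ with $b>\mu_t$, let $\theta_k\downarrow0$, and let $(W_k,Z_k)\to(W,Z)$ in $\mathcal W_2$, where $Z=W+\tau G$ and $\tau>0$. Write $\eta_k=\eta(\cdot;b_k,t_k)$. Let $J_k$ be either $\eta_k'(Z_k)$, assumed to exist, or the Lipschitz constant of $\eta_k$ on $[Z_k-\theta_k,Z_k+\theta_k]$. Then $(W_k,Z_k,\eta_k(Z_k),J_k)\to(W,Z,\eta(Z),J)$ in $\mathcal W_2$.*

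*(b) The map $H_t$ is differentiable, with derivative jointly continuous in $(\tau,b,t)$. At a solution, its Jacobian determinant is $2D/(\tau b)$.*

**Proof** (a) Assumption 3.2(a) and strong convexity make $\eta$ jointly continuous. Couple the variables so that they converge almost surely and in $L^2$. Since $Z$ has a density, Assumption 3.2(b) gives $J_k\to J$ almost surely. The $\eta_k$ are uniformly Lipschitz, so the convergence also holds in $L^2$.

(b) By (2), $b\,\partial_b\eta=\eta'\cdot(z-\eta)$ at the points described in Assumption 3.2(b). Hence, almost surely, $\tau\partial_\tau Q=JG-Q$ and $b\,\partial_bQ=JU$. Difference quotients are bounded by $C(1+|W|+|G|)$, so we may differentiate under the expectation. Continuity of the derivative follows from (a).

Let $(A_1,A_2,A_3)=\kappa\mathbf E(JQ^2,JQU,JU^2)$. At a solution, the derivative of $H_t$ with respect to $(\ln\tau,\ln b)$ is
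$$\begin{pmatrix}2(1-A_1-A_2)&-2A_2\\A_1+2A_2+A_3-1+b&\ \ b+A_2+A_3\end{pmatrix}.$$
Its determinant is $2[(1-A_1)(b+A_3)+A_2^2]=2D$. ■

**Lemma 11** *Let $A$ be symmetric, let $S\succ0$, and let $Y$ have $n-1$ independent $N(0,S/n)$ rows. Suppose that for some $a,\epsilon>0$,*
$$M=A+aS\succeq\epsilon I,\qquad\|S\|\le1/\epsilon,\qquad1-a-\tfrac an\operatorname{tr}(SM^{-1})\ge\epsilon .$$
*Then $A+Y^\top Y\succeq0$ with probability at least $1-Ce^{-cn}$, where $C$ and $c$ depend only on $\epsilon$.*

**Proof** The smallest eigenvalue is at least
$$\min_{\|x\|=1}\ \max_{\|u\|^2\le\|S\|}\big[2u^\top Yx-\|u\|^2+x^\top Ax\big].$$
Put $\varsigma=\|S^{1/2}x\|$, and let $G,G'$ be independent standard Gaussian vectors. Form an auxiliary min–max by replacing $u^\top Yx$ with $(\varsigma\langle G',u\rangle+\|u\|\langle G,S^{1/2}x\rangle)/\sqrt n$. Gordon's theorem (in the form of Thrampoulidis et al., 2015) says that the original min–max is negative with at most twice the probability that the auxiliary one is.

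Choose $u=a\varsigma G'/\|G'\|$ and complete the square in $x^\top Mx$. The auxiliary objective is then at least
$$a\varsigma^2\Big[\frac{2\|G'\|}{\sqrt n}-1-a-\frac anG^\top S^{1/2}M^{-1}S^{1/2}G\Big].$$
The matrix $aS^{1/2}M^{-1}S^{1/2}$ has norm at most $\epsilon^{-2}$ and trace at most $n$. By Bernstein's inequality, the bracket is positive with the required probability. ■

We will use one consequence of Theorem 2. For fixed $\tau'$, let $\psi(z)$ be $\sqrt d$ times the $\mathcal W_2$ distance between the empirical law of $(\bar w_j,z_j)$ and the law of $(W,W+\tau'G)$. This function is $1$-Lipschitz, and $\mathbf E\psi(\bar w+\tau G)/\sqrt d\le|\tau-\tau'|+o(1)$. Letting $\tau'$ range over finite grids, we obtain
$$\mathcal W_2\Big(\frac1d\sum_j\delta_{(\bar w_j,z_j(w))},\ \operatorname{Law}(W,W+\tau(w)G)\Big)\to0\tag{10}$$
in probability, uniformly over the points covered by Theorem 2.

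**Lemma 12** *Under the hypotheses of Theorem 4, there are $\rho,c\in(0,1)$ with the following property. For each $s\in[0,1]$ and $\varepsilon>0$, with probability tending to one, every stationary point $w$ of $F_s$ with $\operatorname{dist}_s(w)\le\rho$ is stable, has $\operatorname{dist}_s(w)\le\varepsilon$, and satisfies*
$$\langle f',w'-w\rangle\ge c\|w'-w\|^2\quad\text{whenever }\|w'-w\|\le\rho\sqrt d\text{ and }f'\in\partial F_s(w').\tag{11}$$

**Proof** The map $t\mapsto(\mathcal L_t,b_t)$ is continuous. By compactness, it suffices to fix $t$ and find $\rho,c$ that work for all $|s-t|\le\rho$ under the hypothesis $\operatorname{dist}_t(w)\le\rho$. Below, $o_\rho(1)$ denotes a quantity that is uniformly small when $\rho$ is small and $n$ is large.

*Stability and distribution.* Lemma 10(a) gives
$$n^{-1}(\operatorname{tr}J^2-\operatorname{tr}J)-b(w)=\chi-1+o_\rho(1).$$
For small $\rho$, the point $w$ is therefore stable and lies in the range of Theorem 2 for a fixed $C_0$. That theorem, (10) and Lemma 10(a) show that $H_s(\tau(w),b(w))\to0$ in probability, uniformly in $w$.

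By Lemma 10(b), $H_s$ is injective on a fixed compact neighborhood of $(\tau_t,b_t)$ for all $s$ near $t$. For small $\rho$, this neighborhood contains both $(\tau_s,b_s)$ and $(\tau(w),b(w))$. Hence $(\tau(w),b(w))\to(\tau_s,b_s)$, and (10) gives $\operatorname{dist}_s(w)\to0$.

*Reduction of (11) to matrices.* Write $\tau,b,z$ for the parameters of $w$, and $\eta=\eta(\cdot;b,s)$. Let $L$ be a common Lipschitz bound for these denoisers, and let $\theta=\rho^{1/4}$. For each set $B$ of at most $\rho d$ indices, define a diagonal matrix $K$ by
$$K_j=\begin{cases}L+1,&j\in B,\\\theta+\operatorname{Lip}\big(\eta|_{[z_j-\theta,z_j+\theta]}\big),&j\notin B.\end{cases}$$

Let $f'=X^\top(Xw'-y_s)+v'$ with $v'\in\partial P_s(w')$. Put $\Delta=w'-w$ and $\Xi=w'+v'/b-z$. By (2), $\Delta_j=\eta(z_j+\Xi_j)-\eta(z_j)$, so $\Xi_j\Delta_j\ge0$.

Take $B=\{j:|\Delta_j|>\theta^2\}$, which has at most $\rho d$ elements. Then $|\Delta_j|\le K_j|\Xi_j|$ for every $j$. This is immediate if $j\in B$ or $|\Xi_j|\le\theta$, and otherwise $|\Delta_j|\le\theta^2\le\theta|\Xi_j|$. Hence
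$$\langle f',\Delta\rangle=\|X\Delta\|^2+b\langle\Xi,\Delta\rangle-b\|\Delta\|^2\ge\|X\Delta\|^2+b\,\Delta^\top(K^{-1}-I)\Delta .$$
So (11) holds with $c=c_1/(L+1)$ provided that, for all sets $B$,
$$K^{1/2}X^\top XK^{1/2}+b(I-K)\succeq c_1I.\tag{12}$$

*Conditional probability of (12).* Fix $B$ and a point $x$ with $\operatorname{dist}_t\le\rho$, and condition on $\Psi(x)=0$. The matrix $K$ is determined by $x$ and $B$. Put
$$\tilde q=\frac{K^{1/2}h}{\tau\sqrt n},\qquad\tilde u=\frac{K^{1/2}v}{b\tau\sqrt n}.$$
By Lemma 8, inequality (12) is the conclusion of Lemma 11 for
$$A=b(I-K)+\tilde u\tilde u^\top-c_1I,\qquad S=K-\tilde q\tilde q^\top .$$
We take $a=\alpha b$ with $\alpha<1$, so that
$$M=b\big(I-(1-\alpha)K\big)-c_1I+\tilde u\tilde u^\top-\alpha b\,\tilde q\tilde q^\top .$$

By Lemma 10(a), the empirical law of $(h_j/\tau,\,v_j/(b\tau),\,K_j)$ is within $o_\rho(1)$ of the law of $(Q,U,J)$ at $t$, uniformly in $B$. For $\alpha=1$ and $c_1=0$, the matrix $M$ is $bI+\tilde u\tilde u^\top-b\tilde q\tilde q^\top$. All but two of its eigenvalues equal $b$. The larger of those two lies in $[b,C]$, and their product is
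$$b\big[(b+\|\tilde u\|^2)(1-\|\tilde q\|^2)+\langle\tilde u,\tilde q\rangle^2\big]=b_tD+o_\rho(1).$$
Since $D>0$, the matrix $M$ is uniformly positive definite for $\alpha$ near one and small $c_1$ and $\rho$.

The terms of bounded rank contribute $O(1)$ to $\operatorname{tr}(SM^{-1})$. Therefore
$$1-a-\frac an\operatorname{tr}(SM^{-1})=1-\alpha b_t-\kappa\mathbf E\frac{\alpha J}{1-J+\alpha J}+O(c_1)+o_\rho(1).$$
The main term vanishes at $\alpha=1$, where its derivative is $\chi-1<0$. It is thus positive for some $\alpha$ slightly below one. Fix such an $\alpha$, and then fix a small $c_1$. By Lemma 11, (12) fails with conditional probability at most $Ce^{-c_2n}$, where $c_2$ is the same for all sufficiently small $\rho$.

There are at most $(e/\rho)^{\rho d}$ sets $B$, which is at most $e^{c_2n/2}$ for small $\rho$. Apply Lemma 9 in every cell, with its parameter $\alpha$ equal to one and $\mathcal A=\{\Lambda_1\le C\}$. Take $\mathcal E$ to be the set where $\operatorname{dist}_t\le\rho$ and (12) fails for some $B$, so that $p=Ce^{-c_2n/2}$. The total probability tends to zero. ■

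**Lemma 13** *Let $F$ be $\mu$-weakly convex and satisfy (11) around $w$. Put $E(w')=F(w')-F(w)$. Then $E(w')\ge\frac c2\|w'-w\|^2$ on the ball of radius $\rho\sqrt d$ around $w$.*

*Suppose that $w'$ lies in this ball with $E(w')<c\rho^2d/2$. Let $\tilde F$ be convex with $F\le\tilde F\le F+\frac\nu2\|\cdot-w'\|^2$. Then $\tilde F$ has a minimizer, and every minimizer $w^+$ lies in the ball and satisfies $E(w^+)\le(1-\gamma)E(w')$. Here $\gamma\in(0,1)$ depends only on $c,\mu,\nu$.*

**Proof** Let $\Delta=w'-w$. By (11), the derivative of $u\mapsto F(w+u\Delta)$ is at least $cu\|\Delta\|^2$ for almost all $u\in[0,1]$. Integration gives the first claim.

The closed convex set $\{\tilde F\le F(w')\}$ contains $w'$ and, by the first claim, misses the boundary of the ball. It is therefore compact and lies inside the ball.

Let $a=\min(1,c/(2\nu))$ and $\delta=F(w')-F(w'-a\Delta)$. The derivative bound gives $\delta\ge ca\|\Delta\|^2/2$, and weak convexity gives $\delta\ge aE(w')-\mu a\|\Delta\|^2/2$. Together these imply $\delta\ge acE(w')/(c+\mu)$. Finally,
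$$F(w^+)\le\tilde F(w'-a\Delta)\le F(w')-\delta+\nu a^2\|\Delta\|^2/2\le F(w')-\delta/2 .\qquad■$$

### B.1 Proof of Theorem 4

We use the following known fact about the Lasso (Bayati and Montanari, 2012; Miolane and Montanari, 2021). Under our assumptions, (5) has a unique solution $(\tau_0,b_0)$ for $p_0=\lambda|\cdot|$, and in probability
$$\|\hat w^{(0)}-\bar w\|^2/n\to\tau_0^2-\sigma_0^2,\qquad\|y_0-X\hat w^{(0)}\|^2/n\to b_0^2\tau_0^2 .$$
The Lasso solution is stable, so (10) gives $\operatorname{dist}_0(\hat w^{(0)})\to0$.

Take $\rho,c$ from Lemma 12, and $\gamma$ from Lemma 13 with $\mu=\max_t\mu_t$. We may assume that $\varepsilon$ is small, in particular $\varepsilon\le\rho/2$. Let $t_\ell=\ell/T$. We work on the event that Lemma 12 holds at $t_0,\dots,t_T$ and that $\|X\|$, $\|\xi\|/\sqrt n$ and $\|\xi'\|/\sqrt n$ are bounded by a constant.

All points considered below lie in a fixed ball $\|w\|\le C\sqrt d$. On this ball, $|F_{t_\ell}-F_{t_{\ell-1}}|\le\delta d$, where $\delta\to0$ as $T\to\infty$.

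*A chain of stationary points.* Put $w_0=\hat w^{(0)}$. Suppose that $w_{\ell-1}$ is stationary for $F_{t_{\ell-1}}$ with $\operatorname{dist}_{t_{\ell-1}}(w_{\ell-1})\le\varepsilon$. Let $w_\ell$ minimize $F_{t_\ell}$ on the ball of radius $\rho\sqrt d$ around $w_{\ell-1}$. Lemma 13 gives
$$\|w_\ell-w_{\ell-1}\|^2\le4\delta d/c.\tag{13}$$
For large $T$, the point $w_\ell$ is interior, and hence stationary. Its vectors $r$ and $v$ differ from those of $w_{\ell-1}$ by a multiple of $\sqrt d$ that tends to zero as $T\to\infty$. Thus $\operatorname{dist}_{t_\ell}(w_\ell)\le\rho$, and Lemma 12 improves this bound to $\varepsilon$. Setting $\hat w=w_T$ proves (i). The point $\hat w$ is a strict local minimizer by Lemma 13.

*The algorithm follows the chain.* Let $E_\ell=F_{t_\ell}(\hat w^{(\ell)})-F_{t_\ell}(w_\ell)$. We claim that $\|\hat w^{(\ell)}-w_\ell\|\le\rho\sqrt d$ and $E_\ell\le2\delta d/\gamma$ for $\ell\le T$. This is clear for $\ell=0$. If it holds at $\ell-1$, then Lemma 13 and (13) give
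$$\|\hat w^{(\ell-1)}-w_\ell\|\le4\sqrt{\delta d/(c\gamma)},\qquad F_{t_\ell}(\hat w^{(\ell-1)})-F_{t_\ell}(w_\ell)\le E_{\ell-1}+2\delta d .$$
For small $\delta$, Lemma 13 therefore applies around $w_\ell$, and
$$E_\ell\le(1-\gamma)(2\delta d/\gamma+2\delta d)\le2\delta d/\gamma .$$
After stage $T$ the objective is fixed, and the excess contracts by a factor $1-\gamma$ at every stage. This proves (ii) once $4\delta\le c\gamma$.

*Uniqueness.* Let $w'_T$ be a stable stationary point of $F_1$ whose parameters are within $\rho'$ of $(\tau_1,b_1)$. For small $\rho'$, (10) shows that all such points have $\operatorname{dist}_1\le\rho$, with probability tending to one. Lemma 12 then gives $\operatorname{dist}_1(w'_T)\le\varepsilon$. Run the chain construction backward to obtain $w'_{T-1},\dots,w'_0$.

Both $w'_0$ and $w_0$ minimize the convex function $F_0$, and $w_0$ is a strict minimizer, so they coincide. If $w'_{\ell-1}=w_{\ell-1}$, then (13) for the two chains gives $\|w'_\ell-w_\ell\|\le\rho\sqrt d$. Applying (11) with $f'=0$ gives $w'_\ell=w_\ell$. Hence $w'_T=\hat w$, which proves (iii) with $\rho'$ in place of $\rho$. ■

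### B.2 Proof of Theorem 5

For $\alpha=e^u\ge1$, define
$$f(u)=\kappa\mathbf E\ln(1-J+\alpha J)+b_t(\alpha-1)-u,\qquad J_\alpha=\frac{\alpha J}{1-J+\alpha J}.$$
Then
$$f'(u)=\kappa\mathbf EJ_\alpha+b_t\alpha-1,\qquad f''(u)=b_t\alpha-\kappa\mathbf EJ_\alpha(J_\alpha-1).$$
By (5), $f(0)=f'(0)=0$ and $f''(0)=1-\chi<0$. Since $0\le J_\alpha\le\max(1,J)$, we have $f''(u)\to\infty$. Let $u_*$ be the first positive zero of $f''$. Then $f(u_*)<0$.

Fix $\alpha=e^{u_*}$. For small $\rho$, stationary points with $\operatorname{dist}_t\le\rho$ are admissible for a fixed $C_0$. By Lemma 10(a), each of them satisfies, in its cell,
$$\Lambda_\alpha/n=f(u_*)+2\big(-f''(u_*)\big)_++o_\rho(1)\le f(u_*)/2 .$$
Apply Lemma 9 with $p=1$ and $\mathcal A=\{\Lambda_\alpha\le nf(u_*)/2\}$, and sum over the cells. ■

## Appendix C. Examples of Regularization Paths

### C.1 Sparse Regularizers

Let $g$ be concave and nondecreasing on $[0,\infty)$ with $g'(0)=1$. Suppose that $g'$ is $M$-Lipschitz and that $g$ is $C^2$ outside a finite set. SCAD, MCP, smoothed log and smoothed $L_p$ all qualify.

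The function $p_t(w)=\lambda[(1-t)|w|+tg(|w|)]$ is $t\lambda M$-weakly convex and satisfies Assumption 3.2(a). Part (b) holds outside finitely many values of $z$, by the implicit function theorem. The tangent to $g$ at $|w'|$ lies above $g(|w|)$ and exceeds it by at most $M(w-w')^2/2$. Hence the weighted Lasso (3) is a valid stage in Figure 1 with $\nu=\lambda M$.

### C.2 Proof of Corollary 6

We construct the denoisers first and derive the regularizers from them. The representation of a posterior mean through a regularizer is due to Gribonval (2011); see also Advani and Ganguli (2016).

Given $\tau$ and a nondecreasing surjective $L$-Lipschitz function $\eta$, with $L\ge1$, define
$$b=1-\kappa\mathbf E\eta'(Z),\qquad\tilde\sigma^2=\tau^2-\kappa\mathbf E(\eta(Z)-W)^2,\qquad p(w)=b\int_0^w(\eta^{-1}(u)-u)\,du .$$
Suppose that $b>0$ and $\tilde\sigma^2\ge\sigma^2$. Then $p$ is $b(1-1/L)$-weakly convex, its denoiser at $b$ is $\eta$, and $(\tau,b)$ solves (5) at noise level $\tilde\sigma$.

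Let $\bar\eta_s(z)=\mathbf E[W\mid W+\sqrt sG=z]$ and $\eta_s^\epsilon(z)=(1-\epsilon)\bar\eta_s(z)+\epsilon z$. At $\tau^2=s$, the risk of $\eta^\epsilon_s$ lies in $[m(s),m(s)+\epsilon^2s]$. We use the identities $\bar\eta_s'(z)=\operatorname{Var}(W\mid Z=z)/s$ and $m'(s)=\mathbf E\bar\eta_s'(Z)^2$ (Guo et al., 2011). The path has two parts.

*First part.* Fix $\tau^2=S$, and interpolate linearly from soft thresholding at level $\theta\sqrt S$ to $\eta_S^\epsilon$. Choose $\theta$ large and then $S\ge2\sigma^2$ large. For all small $\epsilon$, both endpoints are $1$-Lipschitz, satisfy $\kappa\mathbf E\eta'\le1/2$, and have risk at most $S/(2\kappa)$. These properties pass to convex combinations. Thus $b>0$ and $\tilde\sigma\ge\sigma$, all solutions are regular, and the path starts at a Lasso regularizer.

*Second part.* Use $\eta_s^\epsilon$ with $\tau^2=s$, and decrease $s$ from $S$. For $\epsilon=0$ and $s\in[s_*,S]$, we have $\mathbf E[Q^2\mid Z]=J$, so
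$$\chi=\kappa\mathbf EJQ^2=\kappa m'(s)<1,\qquad b=1-\kappa m(s)/s\ge\sigma^2/s .$$
In particular $D>0$. By compactness, $\chi<1$, $D>0$ and $b>0$ persist for small $\epsilon$. Stop at the first value $s_\epsilon$ where $\tilde\sigma=\sigma$. It exists in $[s_*,S]$, because $\tilde\sigma^2\le\sigma^2$ at $s_*$. Since $s-\kappa m(s)$ is strictly increasing there, $s_\epsilon\to s_*$ as $\epsilon\to0$.

It remains to check Assumption 3.2. Along the whole path, $\eta$ is jointly continuous. It is the sum of a uniformly bounded function and a linear function whose slope is continuous and at least $\epsilon$. Dominated convergence in the definition of $p$ gives part (a). The derivative $\eta'$ is jointly continuous away from $\pm\theta\sqrt S$, and (7) transfers this to the other values of $b$, which gives part (b).

Take $\nu=1$ and $\tilde P=P_t+\frac12\|\cdot-\hat w^{(\ell-1)}\|^2$, which is convex because $\mu_t<b_t\le1$. By Theorem 4, the iterates converge geometrically to a point whose limiting error per coordinate is $(s_\epsilon-\sigma^2)/\kappa$. This tends to $m(s_*)$ as $\epsilon\to0$. ■
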